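# Kernel Estimation of Average Treatment Effects When Cells Outnumber Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Racine and Wooldridge (2004) propose weighting by a cross-validated kernel propensity score, so that treatment effects can be estimated when categorical covariates form more cells than there are observations. We find the behavior of their estimator in that regime. Our model has bounded outcomes, categorical confounders with fixed support, and $r$ independent categorical covariates that are irrelevant to treatment. The latter have polynomially many levels, none dominant, and form $M$ effective cells; a boundary case at $n^2$ cells is excluded. Cross-validation removes these covariates from predictions but not from the estimator. With positive limiting probability their smoothing parameters tend to zero rather than one, and each observation counts about $\sqrt M$ times in its own propensity score. Barring two coincidences among the outcome means, the estimator has its usual normal limit if and only if $M=o(n)$, and is consistent if and only if $M=o(n^2)$. When $M$ is proportional to $n$, we obtain the limit law and show that the percentile bootstrap doubles the bias. If the irrelevant covariates grow at a common rate, the limiting probability of failure beyond either threshold tends to one with $r$. Leaving out the own observation restores root-$n$ normality throughout the model.

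**Key words and phrases:** Average Treatment Effect, Irrelevant Covariates, Cross-Validation, Own-Observation Bias, Bootstrap.

## 1 Introduction

Observational studies often record categorical covariates with many levels, such as hospital, district or diagnosis code. Crossing a few of them produces more cells than subjects, and cell frequencies then cannot estimate the propensity score. Li, Racine and Wooldridge (2004), henceforth LRW, propose to smooth across cells and to let cross-validation discard the covariates that do not affect treatment. They report 18,144 cells for the 5,735 patients in their application. Their distribution theory, however, holds the cells fixed and starts after the irrelevant covariates have been discarded.

The LRW procedure selects smoothing parameters with the leave-one-out fit, but forms its weights with the fit that includes each subject's own treatment. Cross-validation therefore never sees the weight that an observation places on itself. How large is this weight when cells outnumber observations, and what does it do to the estimate?

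In this paper we answer both questions for categorical data with independent irrelevant covariates of growing support. The own weight is of the order of the square root of the number $M$ of cells, times a random factor whose limit law we identify. The resulting bias is of order $\sqrt M/n$ until it saturates. It becomes as large as the standard error when $M$ reaches $n$, which is the regime that the method was designed for. Beyond $n^2$ cells the estimator can lose its weighting altogether. Meanwhile the leave-one-out predictions converge at the parametric rate, and weighting by them gives valid inference.

The closest work on cross-validation is that of Hall, Li and Racine (2007) and Ouyang, Li and Racine (2009). With supports held fixed, they show that the smoothing parameters of irrelevant categorical regressors approach their upper bound, in the purely categorical case with high probability only. We find a limit of a different kind when the supports grow. Own-observation bias is studied by Newey and Robins (2018) and Cattaneo and Jansson (2018). The latter show, for nonrandom bandwidths, that the bootstrap can reproduce it, and we use that idea in Section 2.3. Su et al. (2023) show that weighting by a logistic propensity score acquires a first-order bias at $\sqrt n$ regressors. Zeng et al. (2024) show that cell-frequency estimators are uniformly consistent exactly when the number of cells is $o(n)$. To our knowledge, no limit law has been available for the cross-validated kernel estimator with a growing number of cells.

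Section 2 sets out the model and gives the distribution theory. Section 3 shows that failure becomes typical when there are many irrelevant covariates. Section 4 returns to the figures that LRW report. The theorems are proved in Appendix A, using lemmas collected in Appendix B.

## 2 The Model

We observe $n$ independent copies of $(y,t,x)$, where $t\in\{0,1\}$ and $y=ty(1)+(1-t)y(0)$. The target is $\tau=E[y(1)-y(0)]$. Write $x=(z,w)$. The confounder $z$ has $r_0\ge0$ categorical components, which may be ordered. The vector $w$ has $r\geq1$ unordered categorical components. The analyst does not know which covariates belong to $z$.

Let $f(z)$ be the probability function of $z$, and put

$$\mu(z)=P(t=1|z),\qquad \sigma^2(z)=\mu(z)(1-\mu(z)),\qquad g_t(z)=E[y(t)|z].$$

Let $\delta_l(z,z')$ equal $|z_l-z_l'|$ for an ordered, integer-coded component and $\mathbf 1(z_l\ne z_l')$ for an unordered one.

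Assumption **(A1):** (i) The law of $(z,t,y(0),y(1))$ does not depend on $n$. The potential outcomes are bounded, $z$ has finite support $\mathcal Z$, and $0<\mu<1$ on $\mathcal Z$. (ii) Given $z$, $t$ is independent of $(w,y(0),y(1))$. (iii) For each $l$, two points of $\mathcal Z$ that differ only in component $l$, with $\delta_l=1$, have different values of $\mu$.

Thus every component of $z$ is relevant to treatment and $w$ is not, although $w$ may predict the outcome. The law of $w$ changes with $n$. Define the effective number of levels of $w_s$ and the effective number of cells by

$$d_s=\Big\{\sum_kP(w_s=k)^2\Big\}^{-1},\qquad M=d_1\cdots d_r .$$

For equiprobable levels these are the actual numbers of levels and cells of $w$.

Assumption **(A2):** (i) $r$ is fixed, and $z,w_1,\dots,w_r$ are mutually independent. (ii) $\max_kP(w_s=k)\le C/d_s$, and $d_s=n^{\alpha_s+o(1)}$ with $0<\alpha_s\le1$. (iii) $\alpha_S:=\sum_{s\in S}\alpha_s\ne2$ for every $S\subseteq\{1,\dots,r\}$.

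We write $\alpha=\sum_s\alpha_s$, so that $M=n^{\alpha+o(1)}$. Condition (iii) excludes the boundary at which pairs of observations that agree on all of $S$ disappear from the sample. Continuous covariates are not covered.

### 2.1 Cross-Validated Estimation of the Propensity Score

The LRW product kernel, a variant of that of Aitchison and Aitken (1976), is

$$L_{ij}=\prod_{l=1}^{r_0}\nu_l^{\delta_l(z_i,z_j)}\prod_{s=1}^r\lambda_s^{\mathbf 1(w_{is}\ne w_{js})},\qquad(\nu,\lambda)\in(0,1]^{r_0+r}.$$

Setting $\lambda_s=1$ removes $w_s$. The full and leave-one-out fits are

$$\hat t_i=\frac{\sum_jt_jL_{ij}}{\sum_jL_{ij}},\qquad \hat t_{-i}=\frac{\sum_{j\ne i}t_jL_{ij}}{\sum_{j\ne i}L_{ij}} .$$

Let $CV=n^{-1}\sum_i(t_i-\hat t_{-i})^2$. Let $(\hat\nu,\hat\lambda)$ be any measurable choice at which $CV$ is within $o_p(1/n)$ of its infimum over the whole parameter set. At these values the LRW estimator, untrimmed as in their applications, is

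$$\hat\tau=\frac1n\sum_{i=1}^n\left[\frac{t_iy_i}{\hat t_i}-\frac{(1-t_i)y_i}{1-\hat t_i}\right].\tag{2.1}$$

Let $\check\tau$ be the same expression with $\hat t_{-i}$ in place of $\hat t_i$.

The limit of $\hat\lambda$ is described by a random polynomial. Put

$$\mathcal S=\{S\ne\emptyset:\alpha_S<2\},\qquad v=\sum_{z\in\mathcal Z}\sigma^2(z),\qquad\kappa=\frac1v\Big\{2\sum_{z\in\mathcal Z}\sigma^4(z)\Big\}^{1/2}.$$

With independent standard normal variables $N_S$ and with $a_S=\prod_{s\in S}a_s$, define

$$H(a)=\sum_{S\in\mathcal S}\big(a_S^2-2\kappa a_SN_S\big),\qquad A=\mathop{\rm argmin}_{a\in[0,\infty)^r}H(a),\qquad\Lambda=\prod_{s=1}^rA_s.\tag{2.2}$$

**Theorem 2.1** *Under (A1) and (A2), $A$ is almost surely unique and $P(\Lambda>0)\ge2^{-r}$. Moreover, $\sqrt n\,\hat\nu\to0$ in probability, and*

$$\Big(\frac1{\sqrt{d_s}\,\hat\lambda_s}\Big)_{s=1}^r\to A\quad\text{in distribution.}$$

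*In particular, $\hat\Theta:=1/\prod_s\hat\lambda_s$ satisfies $\hat\Theta/\sqrt M\to\Lambda$ in distribution.*

For $r=1$ we have $A=\kappa\max(N_{\{1\}},0)$. So in about half of all samples an irrelevant covariate receives a smoothing parameter near zero, which is usually read as a sign of relevance.

This does little harm to prediction. Agreement in $w_s$ multiplies a neighbor's weight by about $\sqrt{d_s}$, but only a fraction of order $1/d_s$ of the neighbors agree. An observation agrees with itself in every coordinate, however. Its own weight is $\hat\Theta$ times that of a typical member of its $z$-stratum.

### 2.2 The Asymptotic Distributions of $\check\tau$ and $\hat\tau$

Define

$$\psi=g_1(z)-g_0(z)-\tau+\frac{t\{y-g_1(z)\}}{\mu(z)}-\frac{(1-t)\{y-g_0(z)\}}{1-\mu(z)},\qquad V=E\psi^2 .$$

Then $V$ is Hahn's (1998) efficiency bound for the covariate $z$. Let $\check V$ be the sample mean of $\psi_i^2$ after replacing $\tau$ by $\check\tau$, $\mu(z_i)$ by $\hat t_{-i}$, and $g_t(z_i)$ by the $L_{ij}$-weighted mean of $y_j$ over those $j\ne i$ with $t_j=t$. Below, $Z$ is standard normal and independent of $A$.

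**Theorem 2.2** *Under (A1) and (A2), $n^{-1}\sum_i\{\hat t_{-i}-\mu(z_i)\}^2=O_p(1/n)$, and*

$$\sqrt n(\check\tau-\tau)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1)\to\sqrt V Z\quad\text{in distribution,}$$

*jointly with the convergence in Theorem 2.1. Also $\check V\to V$ in probability.*

This holds however large $\alpha$ is. The estimator $\hat\tau$ behaves differently. Suppressing the argument $z$, put

$$\beta(u)=-\sum_{z\in\mathcal Z}f\left[\frac{(1-\mu)g_1u}{u+f\mu}-\frac{\mu g_0u}{u+f(1-\mu)}\right],\qquad b=\sum_{z\in\mathcal Z}\left[\frac{(1-\mu)g_1}{\mu}-\frac{\mu g_0}{1-\mu}\right].$$

Then $\beta(u)=-bu+O(u^2)$ as $u\to0$. As $u\to\infty$, $\tau+\beta(u)$ tends to

$$\tau_\infty=E[ty-(1-t)y],$$

which is the limit of (2.1) with every weight set to one.

**Theorem 2.3** *Under (A1) and (A2), with $\hat u=\hat\Theta/n$,*

$$\hat\tau-\check\tau=\beta(\hat u)+o_p(\min\{\hat u,1\}).\tag{2.3}$$

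*(i) If $M/n\to\gamma\in[0,\infty)$, then $\sqrt n(\hat\tau-\tau)\to\sqrt VZ-\sqrt\gamma\,b\Lambda$ in distribution.*

*(ii) If $M/n\to\infty$ and $\alpha<2$, then $(n/\sqrt M)(\hat\tau-\tau)\to-b\Lambda$ in distribution.*

*(iii) If $\alpha>2$, then $\liminf_nP(|\hat\tau-\tau_\infty|<\zeta)\ge P(\Lambda>0)\ge2^{-r}$ for every $\zeta>0$.*

*Hence, if $b\ne0$ and $\tau_\infty\ne\tau$, then $\sqrt n(\hat\tau-\tau)\to N(0,V)$ if and only if $M=o(n)$, and $\hat\tau$ is consistent if and only if $M=o(n^2)$.*

**Remark 2.1** *When $\hat u$ diverges, $\hat t_i-t_i\to0$ uniformly in $i$, by (A.12) below. The in-sample classification of treatments is then perfect, although $w$ says nothing about them. Rescaling the weights to sum to one in each arm is no remedy, since it then yields the unadjusted difference in means.*

### 2.3 Confidence Intervals Based on Bootstrapping

LRW obtain error bounds by resampling observations with the smoothing parameters held fixed. Let $\hat\tau^*$ be the resulting version of (2.1), and let $P^*$ denote probability given the data. Let $[q_-,q_+]$ be the percentile interval of $\hat\tau^*$ at nominal level $2\Phi(c)-1$, where $c>0$ and $\Phi$ is the standard normal distribution function.

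**Theorem 2.4** *Assume (A1), (A2), $V>0$ and $M/n\to\gamma\in[0,\infty)$. Then*

$$\sup_\xi\Big|P^*\{\sqrt n(\hat\tau^*-\hat\tau)\le\xi\}-\Phi\Big(\frac{\xi+\sqrt n\,b\hat u}{\sqrt V}\Big)\Big|\to0\quad\text{in probability.}$$

*The coverage of $[q_-,q_+]$ tends to $P\big(|Z-2\sqrt{\gamma/V}\,b\Lambda|\le c\big)$, which is below the nominal level if $\gamma b\ne0$. The reflected interval $[2\hat\tau-q_+,\,2\hat\tau-q_-]$ has the nominal limiting coverage.*

The factor two arises because a resampled observation has, on average, one duplicate in the bootstrap sample.

## 3 Many Irrelevant Covariates

The bound $2^{-r}$ might suggest that the problem fades when the cells are generated by many covariates. The next theorem shows that it instead becomes typical.

**Theorem 3.1** *Fix the law in (A1) and a positive $\alpha\ne2$. Let $\alpha_s=\alpha/r$ for all $s$, and let $r\to\infty$ through values for which (A2) holds. Then*

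$$r^{-1}\#\{s:A_s>0\}\to1\quad\text{in probability.}$$

*For every $\zeta>0$, each of the following events $\mathcal E$ satisfies $\lim_{r\to\infty}\liminf_{n\to\infty}P(\mathcal E)=1$:*

*(i) $n^{\alpha/2-\zeta}<\hat\Theta<n^{\alpha/2+\zeta}$;*

*(ii) $n^{\alpha/2-1-\zeta}<-(\hat\tau-\tau)/b<n^{\alpha/2-1+\zeta}$, provided $1<\alpha<2$ and $b\ne0$;*

*(iii) $|\hat\tau-\tau_\infty|<\zeta$, provided $\alpha>2$.*

Thus, in this iterated limit, cross-validation sends almost all the irrelevant smoothing parameters to zero. The proof shows that each coordinate held at $a_s=0$ costs the minimization of $H$ about $\kappa^2\log\log r$.

## 4 The Empirical Application Revisited

For right heart catheterization, LRW report $\hat\tau=-0.001$ with bootstrap bounds $[-0.038,0.011]$, which we read as a percentile interval. Its midpoint lies about $0.0125$ below the estimate. In Theorem 2.4 such a displacement estimates the own-observation bias. A negative sign is what our formula gives when outcomes are positive, treatment has no effect and $\mu<1/2$; their treated share is $0.38$.

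Reflecting the interval gives $[-0.013,0.036]$. As a sensitivity check, LRW also report bounds based on leave-one-out predictions, and these are $[-0.015,0.037]$.

The agreement is only suggestive. Their covariates include a continuous one and need not satisfy (A1) or (A2), and we have not reanalyzed the data. All three intervals contain zero, so their qualitative conclusion is unaffected.

## A Appendix A

The constants $c,C,\eta>0$ may change from line to line, and logarithmic factors are absorbed by decreasing $\eta$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $f_i=f(z_i)$, $\mu_i=\mu(z_i)$, $\sigma_i^2=\sigma^2(z_i)$, $\epsilon_i=t_i-\mu_i$ and $|\nu|=\max_l\nu_l$ (zero if $r_0=0$).

Reparametrize by $\theta_s=1/\lambda_s-1$ and $a_s=\theta_s/\sqrt{d_s}$. The symbols $\theta_S$, $a_S$ and $d_S$ denote products over $S$, with empty products equal to one. Let $I^S_{ij}$ indicate that $w_{is}=w_{js}$ for all $s\in S$, and let $n_{S,i}=\sum_{j\ne i}I_{ij}^S$. Dividing the kernel by $\prod_s\lambda_s$ gives

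$$K_{ij}=k_{ij}\sum_S\theta_SI^S_{ij},\qquad k_{ij}=\prod_l\nu_l^{\delta_l(z_i,z_j)},\qquad K_{ii}=\Theta:=\prod_s(1+\theta_s).\tag{A.1}$$

Let $D_i=\sum_{j\ne i}K_{ij}$. Let $W$ have zero diagonal and off-diagonal entries $K_{ij}/D_i$, and put $B_i=\sum_jW_{ij}(\mu_j-\mu_i)$. Then

$$nCV=\|\epsilon\|^2+Q(W)-2B'(I-W)\epsilon+\|B\|^2,\qquad Q(W)=\epsilon'(W'W-2W)\epsilon.\tag{A.2}$$

Finally, define the symmetric matrices

$$(G_S)_{ij}=\mathbf 1(i\ne j,\ z_i=z_j)\frac{\sqrt{d_S}\,I_{ij}^S}{nf_i},\qquad\bar W=\sum_Sa_SG_S,$$

and put $U_S=\epsilon'G_S\epsilon$.

### Proof of Theorem 2.1

We work on the event of Lemma B.1, intersected with the events of Lemma B.3 for the finitely many families used below. Its probability tends to one.

*Step 1: a global bound.* Since $W$ has zero diagonal, the conditional mean of $Q(W)$ given the covariates is $\sum_{i,j}\sigma_j^2W_{ij}^2\ge c\|W\|_F^2$. By Lemma B.2,

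$$\|W'W-2W\|\le C,\qquad\|W'W-2W\|_F\le C\|W\|_F,\qquad\|(I-W)'B\|\le C\|B\|.$$

Lemma B.3 and (A.2) therefore give, for all $(\nu,\lambda)$,

$$nCV-\|\epsilon\|^2\ge c(\|W\|_F^2+\|B\|^2)-C\log n .$$

At $a=0$ and $\nu_l=1/n$, both $\|W\|_F$ and $\|B\|$ are bounded, and the same lemma bounds the left side above by $C\log n$. At the selected parameters, with probability tending to one, we thus have

$$\|W\|_F^2+\|B\|^2\le C\log n.\tag{A.3}$$

*Step 2: localization of $\hat a$.* Suppose that (A.3) holds, and call row $i$ exceptional if $D_i>2n$. The term $S=\emptyset$ in (A.1) contributes at most $n$ to $D_i$. An exceptional row of $W$ therefore places at least half its mass on observations that agree with $i$ in some coordinate of $w$. There are at most $\sum_sn_{\{s\},i}\le n^{1-\eta}$ such observations. By the Cauchy–Schwarz inequality, the row contributes at least $n^{\eta-1}/4$ to $\|W\|_F^2$. After decreasing $\eta$, there are at most $n^{1-\eta}$ exceptional rows.

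Fix $s$. At least $cn^2/d_s$ ordered pairs $i\neq j$ have $z_i=z_j$ and $w_{is}=w_{js}$. The number of these lying in exceptional rows is at most

$$Cn^{1-\eta}(n/d_s+\log n)=o(n^2/d_s),$$

because $d_s\le n^{1+o(1)}$. Each remaining pair has $W_{ij}\ge\theta_s/(2n)$. It follows that $\|W\|_F^2\ge ca_s^2$, and hence $\hat a_s\le C\sqrt{\log n}$.

*Step 3: localization of $\hat\nu$.* Whenever $\max_sa_s\le\log n$, Lemma B.1 gives

$$\max_i\sum_{S\ne\emptyset}\theta_Sn_{S,i}\le n^{1-\eta},\tag{A.4}$$

so that $D_i\le2n$ for all $i$. The symmetry of $K$ and (A1)(iii) give

$$2n^{3/2}\|B\|\ge-\sum_iD_i\mu_iB_i=\frac12\sum_{i\ne j}K_{ij}(\mu_i-\mu_j)^2\ge cn^2|\nu|.\tag{A.5}$$

By (A.3), the selected parameters therefore lie in

$$\mathcal R=\{\max_sa_s\le\log n,\ |\nu|\le n^{-1/2}\log n\}.$$

*Step 4: expansion on $\mathcal R$.* All bounds in this step are uniform on $\mathcal R$. By (A.4), $D_i=nf_i\{1+O(n^{-\eta})\}$. Hence $W_{ij}=\bar W_{ij}\{1+O(n^{-\eta})\}$ when $z_i=z_j$. The entries with $z_i\ne z_j$ are at most $|\nu|n^{-\eta}$ and have row sums at most $C|\nu|$. Their squares therefore sum to at most $Cn^{1-\eta}|\nu|^2$. Since $\|\bar W\|_F\le C(\log n)^r$, we obtain

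$$\|W-\bar W\|_F\le n^{-\eta},\qquad\|W-G_\emptyset\|\le n^{-\eta}.\tag{A.6}$$

The quadratic form $Q(W)-Q(\bar W)$ has a matrix of Frobenius norm $O(n^{-\eta})$. Its conditional mean $\sum_{i,j}\sigma_j^2(W_{ij}^2-\bar W_{ij}^2)$ is also $O(n^{-\eta})$. By Lemma B.3, the form itself is $O(n^{-\eta})$.

For $(S,T)\ne(\emptyset,\emptyset)$, Lemma B.1 gives $\|G_SG_T\|_F\le n^{-\eta}$. So $\epsilon'G_SG_T\epsilon$ is within $O(n^{-\eta})$ of its conditional mean $\sum_{i,j}\sigma_j^2(G_S)_{ij}(G_T)_{ij}$. This mean is $v+O(n^{-\eta})$ if $S=T\in\mathcal S$, and is $O(n^{-\eta})$ otherwise. Expanding $Q(\bar W)$ gives

$$Q(W)=Q(G_\emptyset)+vH_n(a)+O(n^{-\eta}),\qquad H_n(a)=\sum_{S\in\mathcal S}(a_S^2-2a_SU_S/v).$$

Next put $\bar B_i=\sum_jk_{ij}(\mu_j-\mu_i)/(nf_i)$. This depends on $i$ only through $z_i$ and is $O(|\nu|)$. By (A.4), $B_i-\bar B_i=O(|\nu|n^{-\eta})$. Also $(G_\emptyset\bar B)_i=\bar B_i\{1+O(n^{-\eta})\}$. With (A.6), these facts yield

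$$\|(I-W)'B\|\le C\|B-\bar B\|+\|(I-G_\emptyset)\bar B\|+\|G_\emptyset-W\|\,\|\bar B\|=O(n^{-\eta}).$$

Lemma B.3 now bounds the cross term in (A.2), and

$$nCV=\|\epsilon\|^2+Q(G_\emptyset)+vH_n(a)+\|B\|^2+O(n^{-\eta}).\tag{A.7}$$

*Step 5: the limiting problem.* The family $\mathcal S$ contains every singleton, so

$$H(a)\ge\sum_s(a_s-\kappa N_{\{s\}})^2-\kappa^2\sum_{S\in\mathcal S}N_S^2.\tag{A.8}$$

Thus $H$ attains its minimum on every nonempty closed set. Fix the $N_S$ with $|S|\ge2$. The minimum is then a finite concave function of $(N_{\{1\}},\dots,N_{\{r\}})$, and each minimizer $a$ supplies the supergradient $-2\kappa a$. A concave function is differentiable almost everywhere, so the minimizer is almost surely unique.

Let $A^\circ$ minimize $H$ over $\mathbb R^r$. The minimizer $A'$ over the hyperplane $a_s=0$ depends only on the $N_S$ with $s\notin S$. Given these variables,

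$$\frac{\partial H}{\partial a_s}(A')=-2\kappa\sum_{S\in\mathcal S,\,S\ni s}A'_{S\setminus\{s\}}N_S$$

is normal with variance at least $4\kappa^2$. It is almost surely nonzero, so $A_s^\circ\ne0$ almost surely. Reversing the signs of $a_s$ and of all $N_S$ with $s\in S$ leaves $H$ unchanged. Hence $A^\circ$ lies in each open orthant with probability $2^{-r}$. When it lies in the positive one, $A=A^\circ$. This proves that $P(\Lambda>0)\ge2^{-r}$.

*Step 6: convergence.* Lemma B.4 and the analogue of (A.8) show that the minimizers of $H_n$ over $[0,\infty)^r$ are $O_p(1)$. Compare the selected parameters with such a minimizer combined with $\nu_l=1/n$, where $\|B\|=O(n^{-1/2})$. By (A.7),

$$H_n(\hat a)=\min H_n+o_p(1),\qquad\|B\|=o_p(1)\ \text{ at the selected parameters.}$$

The second relation and (A.5) give $\sqrt n|\hat\nu|=o_p(1)$.

Pass to an almost sure representation of the convergence in Lemma B.4, together with the $o_p(1)$ term. Then $H_n\to H$ locally uniformly, $\hat a$ is bounded by (A.8), and every limit point of $\hat a$ minimizes $H$. Hence $\hat a\to A$ in distribution, jointly with $n^{-1/2}\sum_i\psi_i\to\sqrt VZ$. Finally, $1/(\sqrt{d_s}\hat\lambda_s)=\hat a_s+d_s^{-1/2}$. ∎

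### Proof of Theorem 2.2

To cover the bootstrap at the same time, give observation $i$ a multiplicity $m_i$. Either all $m_i=1$, or the $m_i$ are the multinomial bootstrap counts. In both cases $\sum_im_i=n$, their moments are bounded, and $\max_im_i\le\log n$ with probability tending to one. Probability statements refer to the data and counts jointly. At the selected parameters define

$$D_i^m=\sum_{j\ne i}m_jK_{ij},\qquad p_i=\frac{\sum_{j\ne i}m_jK_{ij}t_j}{D_i^m},\qquad\check\tau^m=\frac1n\sum_im_i\left[\frac{t_iy_i}{p_i}-\frac{(1-t_i)y_i}{1-p_i}\right].$$

For any bounded function $e$ of $(z,t,y)$,

$$\max_i\Big|\frac1{nf_i}\sum_{j\ne i}m_jK_{ij}e_j-E(e|z_i)\Big|=o_p(1).\tag{A.9}$$

Indeed, the terms with $S\ne\emptyset$ are negligible by (A.4), and those with $z_j\ne z_i$ contribute $O(|\hat\nu|)$. The law of large numbers applies to the rest. In particular, $D_i^m/n=f_i+o_p(1)$ and $p_i=\mu_i+o_p(1)$ uniformly in $i$.

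Put $\epsilon_j^m=m_j\epsilon_j$. Separating the terms with $z_j=z_i$ gives, uniformly in $i$,

$$p_i-\mu_i=\frac{nf_i}{D_i^m}\,\xi_i+o_p(n^{-1/2}),\qquad\xi_i=\sum_S\hat a_S(G_S\epsilon^m)_i.\tag{A.10}$$

Given the covariates, $\sum_im_i(G_S\epsilon^m)_i^2$ has mean at most $C\|G_S\|_F^2\le C$. Since $\hat a=O_p(1)$, it follows that $\sum_im_i\xi_i^2=O_p(1)$. Hence $\sum_im_i(p_i-\mu_i)^2=O_p(1)$, which is the first assertion of the theorem. Also $\sum_im_i|\xi_i|=O_p(\sqrt n)$.

Let $h_i=t_iy_i/\mu_i^2+(1-t_i)y_i/(1-\mu_i)^2$. A Taylor expansion and (A.10) give

$$\check\tau^m=\frac1n\sum_im_i\left[\frac{t_iy_i}{\mu_i}-\frac{(1-t_i)y_i}{1-\mu_i}\right]-\frac1n\sum_S\hat a_ST_S+o_p(n^{-1/2}),$$

where $T_S=\sum_{i,j}m_ih_i(G_S)_{ij}m_j\epsilon_j$.

For $S\ne\emptyset$, condition on the covariates and counts, and split $h_i$ into its conditional mean and a centered remainder. The first part of $T_S$ has second moment at most $C(\log n)^4n\|G_S\|^2=o(n)$. In the second moment of the other part, only equal or transposed index pairs contribute, because $G_S$ has zero diagonal. It is therefore at most $C(\log n)^4\|G_S\|_F^2=o(n)$. Thus $T_S=o_p(\sqrt n)$.

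For $S=\emptyset$, factoring the double sum within each stratum gives

$$T_\emptyset=\sum_jm_j\epsilon_jE(h|z_j)+O_p(1),\qquad E(h|z)=\frac{g_1(z)}{\mu(z)}+\frac{g_0(z)}{1-\mu(z)}.$$

Collecting terms,

$$\check\tau^m-\tau=\frac1n\sum_im_i\psi_i+o_p(n^{-1/2}).\tag{A.11}$$

Take $m_i=1$ and use Step 6 above for the joint limit. By (A.9), the estimates entering $\check V$ are uniformly consistent, so $\check V\to V$. ∎

### Proof of Theorems 2.3 and 2.4

Let $\hat\tau^m$ be (2.1) computed with multiplicities $m_i$. The full fit at any copy of observation $i$ is

$$\frac{m_i\hat\Theta t_i+D_i^mp_i}{m_i\hat\Theta+D_i^m}.\tag{A.12}$$

Substitution gives the exact identity

$$\hat\tau^m-\check\tau^m=-\frac1n\sum_im_i^2\hat u\left[\frac{t_iy_i(1-p_i)/p_i}{m_i\hat u+p_iD_i^m/n}-\frac{(1-t_i)y_ip_i/(1-p_i)}{m_i\hat u+(1-p_i)D_i^m/n}\right].\tag{A.13}$$

First take $m_i=1$. By (A.9), each summand is $O_p(\min\{\hat u,1\})$ uniformly in $i$. Replacing $p_i$ and $D_i^m/n$ by $\mu_i$ and $f_i$ changes each by a uniform relative error $o_p(1)$. The averages $n^{-1}\sum_{z_i=z}t_iy_i$ and $n^{-1}\sum_{z_i=z}(1-t_i)y_i$ converge to $f\mu g_1$ and $f(1-\mu)g_0$. This proves (2.3).

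By Theorem 2.1, $n\hat u/\sqrt M\to\Lambda$. In cases (i) and (ii) we have $\hat u\to0$, so the right side of (2.3) is $-b\hat u+o_p(\hat u)$. Theorem 2.2 then gives both limits.

In case (iii), $\sqrt M/n\to\infty$. For each $\rho>0$, $\hat u$ diverges on the event $\{\hat\Theta>\rho\sqrt M\}$, whose probability has lower limit at least $P(\Lambda>\rho)$. Let $\rho\downarrow0$. The last assertion of Theorem 2.3 follows by taking subsequences along which $M/n$ converges in $[0,\infty]$, and recalling that $\alpha\neq2$.

For Theorem 2.4, take the multinomial counts, so that $\hat\tau^m=\hat\tau^*$. Now $\hat u=O_p(n^{-1/2})$, so $\max_im_i\hat u=o_p(1)$. The right side of (A.13) becomes $-\hat u\{n^{-1}\sum_im_i^2b_i+o_p(1)\}$, where

$$b_i=\frac{t_iy_i(1-\mu_i)}{f_i\mu_i^2}-\frac{(1-t_i)y_i\mu_i}{f_i(1-\mu_i)^2},\qquad Eb_i=b .$$

The counts are independent of the data, $Em_i^2\to2$, and ${\rm cov}(m_1^2,m_2^2)\to0$. Hence $n^{-1}\sum_im_i^2b_i\to2b$ in probability. Combining this with (A.11) and (2.3),

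$$\sqrt n(\hat\tau^*-\hat\tau)=n^{-1/2}\sum_i(m_i-1)\psi_i-\sqrt n\,b\hat u+o_p(1).$$

By Markov's inequality, the remainder is also negligible under $P^*$, in probability. The bootstrap central limit theorem for a mean gives the first assertion. Therefore

$$q_\pm=\hat\tau-b\hat u\pm c\sqrt{V/n}+o_p(n^{-1/2}).$$

Since $\hat\tau=\check\tau-b\hat u+o_p(n^{-1/2})$, both coverage limits follow from Theorem 2.2. The strict undercoverage follows because $P(|Z-\xi|\le c)$ is uniquely maximized at $\xi=0$ and $P(\Lambda>0)>0$. ∎

### Proof of Theorem 3.1

Until the last step, limits are taken as $r\to\infty$. We use the Slepian, Sudakov–Fernique and Gaussian concentration inequalities (Vershynin (2018)). Covering arguments of this kind are standard for random tensors (Tomioka and Suzuki (2014)).

Here $\mathcal S=\{S:1\le|S|\le\ell\}$ for some $\ell\le r$ with $\ell\ge cr$. Extend $(N_S)$ to an independent standard normal family $N$ indexed by all subsets. With probability tending to one, $\|N\|^2\le2^{r+1}$. Write $H=\Gamma-2\kappa X$, where $\Gamma(a)=\sum_{\mathcal S}a_S^2$ and $X(a)=\sum_{\mathcal S}a_SN_S$. Put

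$$R=\prod_s(1+a_s^2)^{1/2},\qquad\vartheta_s=\arctan a_s,\qquad Y(\vartheta)=R^{-1}\sum_{\text{all }S}a_SN_S.$$

The Gaussian process $Y$ has covariance $\prod_s\cos(\vartheta_s-\vartheta_s')$. On $[0,\pi/2)^r$ it follows that

$$EY^2=1,\qquad E\{Y(\vartheta)-Y(\vartheta')\}^2\le\|\vartheta-\vartheta'\|^2,\qquad EY(\vartheta)Y(\vartheta')\le e^{-\|\vartheta-\vartheta'\|^2/2}.\tag{A.14}$$

Also $R^2=\prod_s\sec^2\vartheta_s\ge e^{\|\vartheta\|^2}$.

*Step 1: localization.* Since $H(A)\le H(0)=0$, we have $\Gamma(A)\le2\kappa X(A)\le2\kappa\sqrt{\Gamma(A)}\,\|N\|$. Thus $A\in[0,2^r]^r$ for large $r$. On this cube the map $a\mapsto(a_S)_{S\in\mathcal S}$ has Lipschitz constant $2^{O(r^2)}$. Its image therefore has a $2^{-r}$-net with $2^{O(r^3)}$ points. A union bound gives $X\le r^2\sqrt\Gamma$ on the net with probability tending to one, and hence $X\le r^2\sqrt\Gamma+1$ on the cube. It follows that $\Gamma(A)\le Cr^4$.

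Let $T$ index the $\ell$ largest coordinates of $A$. Then

$$1+\Gamma(A)\ge\prod_{s\in T}(1+A_s^2)\ge R(A)^{2\ell/r}.$$

So, for some constant $C_0\ge1$, $A$ lies in $\mathcal A=\{a\ge0:R\le r^{C_0}\}$ with probability tending to one. On $\mathcal A$ we have $\|\vartheta\|^2\le L:=2C_0\log r$.

*Step 2: removing the truncation.* The numbers $a_S^2/R^2$ are the probabilities of a random set that includes each $s$ independently with probability $\sin^2\vartheta_s$. On $\mathcal A$, therefore,

$$\sum_{|S|>\ell}a_S^2/R^2\le\frac{L^{\ell+1}}{(\ell+1)!}\le e^{-cr\log r}.$$

The bounds on $R$ and $\|N\|$ now give, uniformly on $\mathcal A$,

$$H(a)=R^2-2\kappa RY(\vartheta)+O_p(1).\tag{A.15}$$

*Step 3: vectors with many zeros.* Fix $\zeta\in(0,1)$ and put $\chi=r\log\log r$. Consider the $\vartheta$ with $\|\vartheta\|^2\le L$ and at most $(1-\zeta)r$ nonzero coordinates. They are covered by at most $2^r(1+2\sqrt L)^{(1-\zeta)r}$ unit balls. Twice the logarithm of this number is $(1-\zeta+o(1))\chi$.

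By (A.14) and the Sudakov–Fernique inequality, the supremum of $Y$ over the part of each ball in $[0,\pi/2)^r$ has mean at most $\sqrt r$. Gaussian concentration and a union bound show that $Y\le\{(1-\zeta+o_p(1))\chi\}^{1/2}$ on the whole set. Minimizing (A.15) over $R$, every $a\in\mathcal A$ with at most $(1-\zeta)r$ nonzero coordinates satisfies

$$H(a)\ge-\kappa^2(1-\zeta+o_p(1))\chi.\tag{A.16}$$

*Step 4: a better vector.* Let $J=\lfloor\sqrt{\log r}/\log\log r\rfloor$ and $q=\lfloor r/J\rfloor$. Consider all $\vartheta$ whose first $Jq$ coordinates contain each of $\omega,2\omega,\dots,J\omega$ exactly $q$ times, and whose other coordinates vanish. They share one value of $R$, which increases continuously from $1$ to $\infty$ as $\omega$ runs over $(0,\pi/(2J))$. Choose $\omega$ so that $R=\kappa\sqrt\chi$. These vectors then lie in $\mathcal A$ for large $r$.

We have $\log R\le rJ^2\omega^2$. If $J\omega\le1$, this follows from $\log\sec x\le x^2$ on $[0,1]$. Otherwise it follows from $\log R\le r$. Consequently $r\omega^2\ge c(\log\log r)^2\to\infty$.

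There are at least $J^{Jq}/(r+1)^J$ such vectors, since their number is the largest multinomial coefficient. A Hamming ball of radius $\zeta r/2$ contains at most $2^rJ^{\zeta r/2}$ of them. Greedy selection therefore gives a subset with pairwise Hamming distances above $\zeta r/2$ and with log-cardinality at least

$$(1-\zeta/2-o(1))\,r\log J=(1-\zeta/2-o(1))\,\chi/2 .$$

Squared Euclidean distances within the subset are at least $\zeta r\omega^2/2\to\infty$. By (A.14), the correlations of $Y$ on the subset tend to zero uniformly. Slepian's comparison with an equicorrelated family shows that the maximum of $Y$ there is at least $\{(1-\zeta/2-o_p(1))\chi\}^{1/2}$. By (A.15),

$$\min H\le-\kappa^2\big(2\sqrt{1-\zeta/2}-1-o_p(1)\big)\chi .$$

Since $2\sqrt{1-\zeta/2}-1>1-\zeta$, comparison with (A.16) shows that $A$ has more than $(1-\zeta)r$ positive coordinates, with probability tending to one.

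*Step 5: consequences.* Fix $r$ and recall that $\hat\Theta=\prod_s(1+\hat a_s\sqrt{d_s})$. For $\rho>0$, the set of $a$ with more than $(1-\zeta)r$ coordinates above $\rho$ is open. Apply Theorem 2.1 and let $\rho\downarrow0$ to obtain

$$\liminf_nP\big(\hat\Theta\ge n^{(1-2\zeta)\alpha/2}\big)\ge P\big(\#\{s:A_s>0\}>(1-\zeta)r\big).$$

Also $\hat\Theta=O_p(n^{\alpha/2+o(1)})$. As $\zeta$ is arbitrary, (i) follows.

Now apply (i) with a sufficiently small tolerance. If $1<\alpha<2$, then on that event $\hat u\to0$ and $\sqrt n\,\hat u\to\infty$. Theorems 2.2 and 2.3 give $\hat\tau-\tau=-b\hat u(1+o_p(1))$ there, which proves (ii). If $\alpha>2$, then $\hat u\to\infty$ on that event, which proves (iii). ∎

## B Appendix B

**Lemma B.1** *There are $C,\eta>0$ such that the following hold with probability tending to one.*

*(i) Stratum $z$ has $nf(z)\{1+O(n^{-\eta})\}$ members, and $n_{S,i}\le C(n/d_S+\log n)$ for all $S$ and $i$.*

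*(ii) For $S\in\mathcal S$, the number of ordered pairs $i\ne j$ in stratum $z$ with $I^S_{ij}=1$ is $n^2f(z)^2d_S^{-1}\{1+O(n^{-\eta})\}$. For nonempty $S\notin\mathcal S$, $I_{ij}^S=0$ for all $i\ne j$.*

*(iii) For $S\ne\emptyset$, $\max_i\sqrt{d_S}\,n_{S,i}/n\le n^{-\eta}$ and $\|G_S\|\le n^{-\eta}$. For all $S$, $\|G_S\|_F\le C$. For $S\ne T$, $\sum_{i,j}(G_S)_{ij}(G_T)_{ij}\le n^{-\eta}$.*

Proof: Given $w_i$, the count $n_{S,i}$ is binomial with mean at most $Cn/d_S$. Bernstein's inequality and a union bound give (i).

The count in (ii) has mean $n(n-1)f(z)^2/d_S$ and variance $O(n^3/d_S^2+n^2/d_S)$. If $\alpha_S<2$, apply Chebyshev's inequality. If $\alpha_S>2$, the expected number of agreeing pairs in the whole sample is at most $n^2/d_S\to0$.

For (iii), use (i) and $0<\alpha_S<2$ when $S\in\mathcal S$. The operator norm of a symmetric nonnegative matrix is at most its largest row sum. The last two bounds follow from (i) and (ii), since

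$$\sum_{i,j}(G_S)_{ij}(G_T)_{ij}\le C\sqrt{d_Sd_T}/d_{S\cup T}=Cd_{S\triangle T}^{-1/2}.\qquad∎$$

The next lemma is a version of Stone's (1977) condition for this kernel.

**Lemma B.2** *For all covariate values and all $(\nu,\lambda)$, the column sums of $W$ are at most $2^{r+1}|\mathcal Z|$. Hence $\|W\|\le C$.*

Proof: Fix $j$, $z$ and $S$ with $\theta_S>0$. Let $\mathcal J$ consist of the $i\ne j$ with $z_i=z$ and $I_{ij}^S=1$. For $i\in\mathcal J$, observation $j$ gives $D_i\ge k_{ij}\theta_S$, and the other members of $\mathcal J$ give $D_i\ge(|\mathcal J|-1)\theta_S$. Since $k_{ij}\le1$,

$$\sum_{i\in\mathcal J}\frac{k_{ij}\theta_S}{D_i}\le\frac{|\mathcal J|}{\max\{1,|\mathcal J|-1\}}\le2.$$

Sum over $z$ and $S$. Finally, $\|W\|^2$ is at most the largest row sum, which is one, times the largest column sum. ∎

Call a family of matrices or vectors, depending only on the covariates, *polynomial* if its norms are at most $n^C$ and, for every $k$, it has an $n^{-k}$-net in Frobenius norm with at most $n^{C_k}$ points. The constants are nonrandom. This property passes to subfamilies, transposes, sums and products.

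**Lemma B.3** *The families $\{W\}$ and $\{B\}$ over all $(\nu,\lambda)$, and $\{\bar W\}$ over $\max_sa_s\le\log n$, are polynomial. For any polynomial families of matrices $F$ and vectors $e$, with probability tending to one all their members satisfy*

$$\Big|\epsilon'F\epsilon-\sum_i\sigma_i^2F_{ii}\Big|\le C\big(\|F\|_F\sqrt{\log n}+\|F\|\log n\big)+\frac1n,\qquad|e'\epsilon|\le C\|e\|\sqrt{\log n}+\frac1n .$$

Proof: The value of $K_{ij}$ depends on $(i,j)$ only through $z_i$, $z_j$ and the pattern of agreement in $w$. Hence there are only boundedly many different ratios $K_{il}/K_{ij}$. Now

$$W_{ij}=\Big(\sum_{l\ne i}K_{il}/K_{ij}\Big)^{-1},$$

and the sum is at least one. Capping each ratio at $n^{k+2}$ changes $W_{ij}$ by at most $n^{-k-2}$. The capped expression is 1-Lipschitz in each summand. A grid of mesh $n^{-k-3}$ for the capped ratios therefore gives the required net. The claim for $B=(W-I)(\mu_i)_{i\le n}$ follows. The matrix $\bar W$ is a combination of $2^r$ fixed matrices with coefficients at most $(\log n)^r$, so its family is polynomial too.

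Given the covariates, the $\epsilon_i$ are independent, centered and bounded. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) bounds the conditional probability that the centered quadratic form exceeds $\rho$ in absolute value by

$$2\exp\big[-c\min\{\rho^2/\|F\|_F^2,\ \rho/\|F\|\}\big].$$

Apply this inequality and Hoeffding's on $n^{-3}$-nets, take a union bound, and extend from the nets using $\|\epsilon\|^2\le n$. ∎

**Lemma B.4** *$\big(n^{-1/2}\sum_i\psi_i,\ (U_S/v)_{S\in\mathcal S}\big)\to\big(\sqrt VZ,\ (\kappa N_S)_{S\in\mathcal S}\big)$ in distribution, with independent components.*

Proof: Write $\psi_i=y_i(1)-y_i(0)-\tau+\phi_i\epsilon_i$, where

$$\phi_i=\frac{y_i(1)-g_1(z_i)}{\mu_i}+\frac{y_i(0)-g_0(z_i)}{1-\mu_i}.$$

Condition on all covariates and potential outcomes. By (A1)(ii), the $\epsilon_i$ remain independent and centered, with variances $\sigma_i^2$. For constants $c_0$ and $c_S$, consider

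$$c_0n^{-1/2}\sum_i\phi_i\epsilon_i+\epsilon'G\epsilon,\qquad G=\sum_{S\in\mathcal S}c_SG_S .$$

This is a multilinear polynomial of degree two. By Lemma B.1, $\|G\|\to0$, and the conditional variance converges in probability to

$$c_0^2E[\phi^2\sigma^2(z)]+v^2\kappa^2\sum_Sc_S^2.$$

We may assume that this limit is positive.

We use Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010). It concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. Replacing the variables by standard normal ones changes the distribution function uniformly by $o(1)$ if the largest influence tends to zero. The influence of a variable is the sum of the squared coefficients of the monomials containing it. Here it is $O(1/n+\|G\|^2)$.

With normal variables, diagonalization turns the polynomial into $\sum_k\{\beta_k\xi_k+\gamma_k(\xi_k^2-1)\}$. The $\xi_k$ are independent standard normal, $\max_k|\gamma_k|\to0$, and $\sum_k(\beta_k^2+2\gamma_k^2)$ converges to the limit above. Expanding the characteristic function shows that the sum is asymptotically normal with that variance.

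This conditional limit does not depend on the conditioning variables. The remaining term $n^{-1/2}\sum_i\{y_i(1)-y_i(0)-\tau\}$ is a function of those variables and obeys the ordinary central limit theorem. Since $V={\rm var}\{y(1)-y(0)\}+E[\phi^2\sigma^2(z)]$, the Cramér–Wold device completes the proof. ∎
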